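\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}

\newcommand{\HH}{\mathcal{H}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\mN}{\mathbb{N}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\argmin}{\operatorname*{argmin}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title[Fluctuations of Gradient Flows on Hadamard Spaces]{Fluctuations of Sampled Convex Functions and their Gradient Flows on Hadamard Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
On a separable Hilbert space, the law of large numbers for random convex functions yields the convergence of their gradient flows. We determine the size and the law of the error, and we do so on an arbitrary separable Hadamard space. The objective is the sum of a fixed proper convex lower semicontinuous function and a random convex function with a square integrable Lipschitz constant. For every distribution of the data, the flow driven by $n$ independent samples has root mean square error $O(n^{-1/2})$, uniformly on bounded time intervals.

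Our main result is a central limit theorem. For a fixed starting point and almost every distribution, the rescaled error is at almost every time asymptotically Gaussian in a Hilbert subspace of the tangent cone. Its maximal size over a bounded time interval converges in law to the supremum of the norm of a Gaussian process. We assume no smoothness, local compactness or bound on the dimension, and we show that neither the exceptional distributions nor the exceptional times can be avoided. The main tool is a substitute, built from Moreau envelopes, for the interchange of subdifferential and integral.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Convex functions in statistics, imaging and stochastic optimization are often integrals which can be accessed only through samples. A proximal method or a gradient flow is then applied to the sample average, and one needs to know the resulting error. We study this question for nonsmooth functions on Hadamard spaces. These spaces include Hilbert spaces, manifolds of positive definite matrices, spaces of phylogenetic trees, and spaces of square integrable mappings into any of them.

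We begin with the notation and the linear theory. Let $\Gamma_0(\HH)$ be the set of proper convex lower semicontinuous functions on a Hadamard space $(\HH,d)$. For $F\in\Gamma_0(\HH)$ and $\lambda>0$, the \emph{Moreau envelope} and the \emph{proximal mapping} are
\[
F_\lambda(x):=\min_{y\in\HH}\bigl\{F(y)+\tfrac1{2\lambda}d(x,y)^2\bigr\},\qquad
J_\lambda x:=\argmin_{y\in\HH}\bigl\{F(y)+\tfrac1{2\lambda}d(x,y)^2\bigr\},
\]
and the \emph{gradient flow} from $x\in\overline{\dom F}$ is $S_tx:=\lim_{j\to\infty}(J_{t/j})^jx$. Mosco convergence in $\Gamma_0(\HH)$ is equivalent to the pointwise convergence of all Moreau envelopes, and the reader may take this as its definition. The equivalence is due to H.~Attouch in Hilbert spaces \cite{Attouch}. In Hadamard spaces one implication was proved in \cite{KS,Bacak15}, and the converse by M.~Ba\v{c}\'ak, M.~Montag and G.~Steidl \cite{BMS}. Mosco convergence implies the convergence of proximal mappings and of gradient flows \cite{Bacak15}.

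The following assumption is in force throughout the paper.
\begin{itemize}
\item[(A)] $\HH$ is a separable Hadamard space, $g\in\Gamma_0(\HH)$, and $\Omega$ is a standard Borel space. For each $\omega\in\Omega$, the function $f^\omega\colon\HH\to\mR$ is convex and $L(\omega)$-Lipschitz. The functions $L$ and $\omega\mapsto f^\omega(z)$, $z\in\HH$, are measurable.
\end{itemize}
The function $g$ may be a constraint or a regularizer, such as a Dirichlet energy. Additive constants affect neither proximal mappings nor flows, so we normalize all $f^\omega$ to vanish at a common point. Write $\|\cdot\|_\nu$ for the norm of $L^2(\nu)$, and let $\PP$ be the set of probability measures $\nu$ on $\Omega$ with $\|L\|_\nu<\infty$. For $\nu\in\PP$ put
\[
F^\nu:=g+\int f^\omega\dd\nu(\omega)\in\Gamma_0(\HH),
\]
and denote the associated objects by $F^\nu_\lambda$, $J^\nu_\lambda$ and $S^\nu_t$. Given $\mu\in\PP$, let $\xi_1,\xi_2,\dots$ be independent with law $\mu$, and let $\mu_n:=\frac1n\sum_{i=1}^n\delta_{\xi_i}$. The next theorem is a special case of results of H.~Attouch, A.~King and R.~Wets \cite{AW,KW}.

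\begin{theorem}\label{thm:hilbert}
If $\HH$ is a Hilbert space and $\mu\in\PP$, then almost surely $F^{\mu_n}$ converges to $F^\mu$ in the sense of Mosco.
\end{theorem}

Our aim is to find the central limit theorem behind Theorem~\ref{thm:hilbert}, and to find it in Hadamard spaces. For smooth functions on $\mR^m$ one linearizes the differential equation along $u(t)=S^\mu_tx$. This gives $S_t^{\mu_n}x-u(t)\approx\frac1n\sum_i\psi_t(\xi_i)$, where
\[
\partial_t\psi_t(\omega)=-\nabla^2F^\mu(u(t))\,\psi_t(\omega)-\nabla f^\omega(u(t))+\int\nabla f^{\omega'}(u(t))\dd\mu(\omega'),\qquad\psi_0=0 .
\]
Under (A) there are no Hessians, the functions $f^\omega$ have no gradients, and the tangent cones of $\HH$ need not be linear. We prove that the expansion nevertheless survives for \emph{almost every} $\mu\in\PP$. This notion is defined in Section~\ref{sec:clt}. The exceptional set is Lebesgue null if $\Omega$ is finite. In general it is almost surely avoided by a Dirichlet process with base measure in $\PP$, and by an arbitrarily small random reweighting of any given $\mu\in\PP$.

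More precisely, fix $x\in\overline{\dom g}$. Our main result (Theorem~\ref{thm:clt}) says that for almost every $\mu$ and almost every $t>0$, the tangent cone at $S^\mu_tx$ contains a Hilbert space $\cE_t$ such that
\[
\sqrt n\,\log_{S^\mu_tx}S^{\mu_n}_tx\longrightarrow G_t\qquad\text{in distribution,}
\]
jointly for finitely many such times. Here $G_t\in\cE_t$ is a centered, possibly degenerate, Gaussian process. For the same $\mu$ we identify the limit law of $\sqrt n\max_{t\le T}d(S_t^{\mu_n}x,S_t^\mu x)$. Exceptional times, and distributions without any limit law, occur already for $\HH=\mR$; see Remark~\ref{rem:examples}. For \emph{every} $\mu\in\PP$ we obtain the estimate
\begin{equation}\label{eq:rate}
\mE\max_{t\le T}d\bigl(S^{\mu_n}_tx,S^\mu_tx\bigr)^2\le\frac{16\,T^2\|L\|_\mu^2}{n},
\end{equation}
which is optimal up to the factor $16$. We also obtain Theorem~\ref{thm:hilbert} on all separable Hadamard spaces (Corollary~\ref{cor:mosco}).

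Stochastic optimization is the application to which \cite{BMS} points when it metrizes Mosco convergence. The closest later work is that of N.~Pischke \cite{Pischke}. For square integrable Lipschitz constants he proves a strong law, and deduces the convergence of gradient flows, on Hadamard spaces whose tangent cones are all Hilbert spaces. In locally compact spaces the strong law follows from \cite{ArtW}. Dimension-free bounds of order $n^{-1/2}$ are known for barycenters in Hadamard spaces \cite{Escande,BS} and for gradient descent in Euclidean spaces \cite{ALS}.

The nonsmooth limit laws closest to ours concern minimizers in finite dimensions. A.~King and R.~T.~Rockafellar \cite{KR} assume generalized differentiability, and D.~Davis, D.~Drusvyatskiy and L.~Jiang \cite{DDJ} assume an active manifold. For barycenters in singular spaces, where the limits can be non-Gaussian, see \cite{Hotz} and the work of J.~Mattingly, E.~Miller and D.~Tran \cite{MMT} on smoothly stratified spaces. We know of no earlier central limit theorem for gradient flows under assumption (A), even in a Hilbert space. The idea of discarding a small set of distributions is familiar in statistics; see for instance \cite{PvZ}.

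The proof divides $\Omega$ into finitely many cells and splits the sampling error in two. The error in the masses of the cells is finite-dimensional, and we treat it with the differentiation theorems of B.~Kirchheim \cite{Kirchheim} and A.~Lytchak \cite{Lytchak}. The difficulty lies in the error inside the cells. In a Hilbert space one would control it by writing a subgradient of the integral as an integral of subgradients, but this rule fails in Hadamard spaces \cite[Example~6.2]{Pischke}. In Section~\ref{sec:error} we replace it by a construction with Moreau envelopes, which we combine with stability arguments from learning theory \cite{BE,FV,BKZ}. The two parts are put together in Section~\ref{sec:clt}.

\section{Preliminaries on Hadamard spaces}\label{sec:prelim}

Our general references are \cite{Bacak14,BH}. A Hadamard space is a complete geodesic space in which
\begin{equation}\label{eq:cn}
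d(z,\gamma(s))^2\le(1-s)d(z,\gamma(0))^2+s\,d(z,\gamma(1))^2-s(1-s)d(\gamma(0),\gamma(1))^2
\end{equation}
for all points $z$, all geodesics $\gamma\colon[0,1]\to\HH$ and all $s\in[0,1]$. The metric is jointly convex. Reshetnyak's quadruple inequality can be stated as follows:
\begin{equation}\label{eq:resh}
z\mapsto d(a,z)^2-d(b,z)^2\quad\text{is $2d(a,b)$-Lipschitz.}
\end{equation}
In particular, the sum of the squared diagonals of a quadrilateral is at most the sum of its squared sides.

For $F\in\Gamma_0(\HH)$ and $x,z\in\HH$ we have, by \cite[Lemma~2.2.23]{Bacak14},
\begin{equation}\label{eq:prox}
F_\lambda(x)+\tfrac1{2\lambda}d(J_\lambda x,z)^2\le F(z)+\tfrac1{2\lambda}d(x,z)^2 .
\end{equation}
The envelope $F_\lambda$ is continuous \cite[Lemma~2.1]{BMS}. Moreover $(\lambda,x)\mapsto F_\lambda(x)$ is jointly convex, because $(\lambda,x,y)\mapsto d(x,y)^2/\lambda$ is. If $F$ is $\ell$-Lipschitz, then
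\begin{equation}\label{eq:lipenv}
F-\tfrac12\lambda\ell^2\le F_\lambda\le F\qquad\text{and}\qquad d(x,J_\lambda x)\le\lambda\ell .
\end{equation}
The curve $u(t)=S_tx$ is continuous on $[0,\infty)$. On $(0,\infty)$ it is locally Lipschitz with values in $\dom F$, and
\begin{equation}\label{eq:evi}
d(u(t),z)^2-d(u(s),z)^2\le2(t-s)\bigl(F(z)-F(u(t))\bigr),\qquad0\le s<t;
\end{equation}
see \cite{Mayer}, \cite[Section~5.1]{Bacak14} or \cite[Chapter~4]{AGS}.

The mapping $(\nu,\lambda,x)\mapsto J^\nu_\lambda x$ is Borel. Indeed, choose points $z_i$ such that the pairs $(z_i,g(z_i))$ are dense in the graph of $g$. Then $F_\lambda^\nu(x)$ is an infimum over the $z_i$, and by \eqref{eq:prox} the first $z_i$ which attains it up to $1/j$ tends to $J^\nu_\lambda x$ as $j\to\infty$. Hence $(\nu,t)\mapsto S^\nu_tx$ is Borel too. The same argument applies to the other proximal points below.

The completed tangent cone $(T_p\HH,d_p)$ at $p\in\HH$ is again a separable Hadamard space \cite[Theorem~II.3.19]{BH}. We denote its apex by $0$ and put
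\[
|v|:=d_p(0,v),\qquad\langle v,w\rangle:=\tfrac12\bigl(|v|^2+|w|^2-d_p(v,w)^2\bigr).
\]
The function $-\langle w,\cdot\rangle$ is positively homogeneous. It is convex and $|w|$-Lipschitz, being $|w|$ times a Busemann function. Let $\gamma_z\colon[0,1]\to\HH$ be the geodesic from $p$ to $z$, and let $\log_pz\in T_p\HH$ be its initial velocity. The mapping $\log_p$ is nonexpansive, $|\log_pz|=d(p,z)$, and the nonnegative multiples of its values are dense. For $a,b\ge0$ and $\eps\to+0$, the definition of $d_p$ and the first variation formula \cite[Corollary~II.3.6]{BH} give
\begin{equation}\label{eq:firstvar}
\begin{aligned}
d(\gamma_y(a\eps),\gamma_z(b\eps))&=\eps\,d_p(a\log_py,b\log_pz)+o(\eps),\\
d(\gamma_y(\eps),z)^2&=d(p,z)^2-2\eps\langle\log_py,\log_pz\rangle+o(\eps).
\end{aligned}
\end{equation}
A convex $\ell$-Lipschitz function $f$ has a differential $f'_p\colon T_p\HH\to\mR$, whose value at $\log_pz$ is the right derivative of $f\circ\gamma_z$ at $0$. It is convex, $\ell$-Lipschitz and positively homogeneous \cite[Section~2]{Kleiner}, and $f(z)\ge f(p)+f'_p(\log_pz)$.

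We call $w\in T_p\HH$ a \emph{subgradient} of $F$ at $p\in\dom F$ if $F(z)\ge F(p)+\langle w,\log_pz\rangle$ for all $z$. A \emph{Hilbert subspace} of $T_p\HH$ is a subcone which is isometric to a Hilbert space, with the apex as origin.

The first lemma is due to Kirchheim \cite{Kirchheim} and Lytchak \cite{Lytchak}. We include a proof because we need an explicit description of the points where it holds. Fix a dense sequence $\{q_j\}_j$ in $\HH$. Let $U\subset\mR^m$ be open and $\Phi\colon U\to\HH$ locally Lipschitz. We call $a\in U$ a \emph{good point} of $\Phi$ if every function $d(q_j,\Phi(\cdot))$ has a differential $\ell_{j,a}$ at $a$, and
\begin{equation}\label{eq:good}
\lim_{\eps\to+0}\tfrac1\eps\,d\bigl(\Phi(a+\eps v),\Phi(a+\eps w)\bigr)=N_a(v-w),\qquad\text{where }N_a(v):=\sup_j\,(-\ell_{j,a}v),
\end{equation}
for all $v,w\in\mR^m$. By Lipschitz continuity, both conditions can be tested on rational $v$, $w$ and $\eps$.

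\begin{lemma}\label{lem:rademacher}
Almost every $a\in U$ is good. If $a$ is good and $p=\Phi(a)$, then $N_a$ is a seminorm satisfying the parallelogram law, and the limit
\[
Dv:=\lim_{\eps\to+0}\tfrac1\eps\log_p\Phi(a+\eps v)
\]
exists uniformly for bounded $v$. Furthermore $d_p(Dv,Dw)=N_a(v-w)$, and for every $z\in\HH$,
\begin{equation}\label{eq:chain}
d(\Phi(a+\eps v),z)^2=d(p,z)^2-2\eps\langle Dv,\log_pz\rangle+o(\eps).
\end{equation}
\end{lemma}

\begin{proof}
The differentials exist almost everywhere by Rademacher's theorem. Where they exist, the lower limit in \eqref{eq:good} is at least $N_a(v-w)$ by the triangle inequality. Fix rational $v,w$ and put $e=v-w$. For almost every $y$,
\[
d(\Phi(y),\Phi(y+\eps e))=\sup_j\bigl(d(q_j,\Phi(y))-d(q_j,\Phi(y+\eps e))\bigr)\le\int_0^\eps N_{y+se}(e)\dd s .
\]
Let $a$ be a Lebesgue point of $y\mapsto N_y(e)$. Average over $y$ in the ball of radius $\eta\eps$ around $a+\eps w$, divide by $\eps$, and let first $\eps$ and then $\eta$ tend to $0$. This gives \eqref{eq:good}.

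Now let $a$ be good. The function $N:=N_a$ is sublinear, and it is even by \eqref{eq:good}. The quadrilateral inequality gives $N(v+w)^2+N(v-w)^2\le2N(v)^2+2N(w)^2$. Replacing $v,w$ by $v+w,v-w$ gives the reverse inequality.

Fix $v$ with $N(v)>0$ and $\eta\in(0,1)$. Choose $j$ with $-\ell_{j,a}v\ge(1-\eta)N(v)$, so that $q_j\ne p$. The points $z_\eps:=\Phi(a+\eps v)$ satisfy
\[
d(p,z_\eps)=\eps N(v)+o(\eps),\qquad d(q_j,z_\eps)\le d(q_j,p)-\eps(1-\eta)N(v)+o(\eps).
\]
Let $y_\eps$ be the point at distance $\eps N(v)$ from $p$ on the geodesic to $q_j$. Then \eqref{eq:cn} yields
\[
d(z_\eps,y_\eps)^2\le2\eta\,\eps^2N(v)^2+o(\eps^2).
\]
If $N(v)=0$, the same estimate holds with $y_\eps=p$. The vector $\frac1\eps\log_py_\eps$ does not depend on $\eps$, and $\eta$ is arbitrary. Hence $\frac1\eps\log_pz_\eps$ is Cauchy as $\eps\to+0$. The convergence is locally uniform because these mappings are equi-Lipschitz in $v$. The last two claims follow by applying \eqref{eq:firstvar} to the geodesics $\eps\mapsto y_\eps$ and letting $\eta\to0$.
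\end{proof}

Next we compare the flows of two measures. For $\nu'\in\PP$, $p,z\in\dom g$ and $w\in T_p\HH$, put
\[
R(p,w;\nu',z):=\langle w,\log_pz\rangle+F^{\nu'}(p)-F^{\nu'}(z).
\]
If $w$ is a subgradient of $F^\nu$ at $p$, then
\begin{equation}\label{eq:crude}
R(p,w;\nu',z)\le\int\bigl(f^\omega(z)-f^\omega(p)\bigr)\dd(\nu-\nu')(\omega).
\end{equation}

\begin{lemma}\label{lem:compare}
Let $\nu,\nu'\in\PP$ and $\ell:=\int L\dd|\nu-\nu'|$.
\begin{itemize}
\item[\rm i)] Let $x\in\HH$, $p=J^\nu_\lambda x$ and $z=J^{\nu'}_\lambda x$. Then $w=\frac1\lambda\log_px$ is a subgradient of $F^\nu$ at $p$, and
\[
\tfrac1\lambda d(p,z)^2\le R(p,w;\nu',z),\qquad d(p,z)\le\lambda\ell .
\]
\item[\rm ii)] Let $x\in\overline{\dom g}$, $u(t)=S_t^\nu x$ and $z(t)=S_t^{\nu'}x$. At every good point $t>0$ of $u$ there is a subgradient $w_t$ of $F^\nu$ at $u(t)$, independent of $\nu'$, such that for almost every $t$,
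\[
\tfrac12\tfrac{\mathrm d}{\mathrm dt}d(u(t),z(t))^2\le R(u(t),w_t;\nu',z(t)).
\]
The right-hand side is Borel in $(t,\nu')$. Moreover, for $0\le s\le t$,
\begin{equation}\label{eq:onesided}
d(u(t),z(t))\le d(u(s),z(s))+(t-s)\ell .
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
i) Differentiate $F^\nu+\frac1{2\lambda}d(x,\cdot)^2$ along geodesics issuing from its minimizer $p$. Convexity and \eqref{eq:firstvar} show that $w$ is a subgradient. The nonexpansiveness of $\log_p$ and \eqref{eq:prox} give, respectively,
\begin{align*}
2\lambda\langle w,\log_pz\rangle&\ge d(p,x)^2+d(p,z)^2-d(x,z)^2,\\
2\lambda\bigl(F^{\nu'}(p)-F^{\nu'}(z)\bigr)&\ge d(x,z)^2+d(p,z)^2-d(p,x)^2 .
\end{align*}
Their sum is the first inequality. The second one then follows from \eqref{eq:crude}.

ii) Apply Lemma~\ref{lem:rademacher} to $u$ at $t$ and put $w_t:=D(-1)$. By \eqref{eq:chain}, for all $y\in\HH$,
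\begin{equation}\label{eq:left}
\langle w_t,\log_{u(t)}y\rangle=\lim_{\eps\to+0}\frac{d(u(t),y)^2-d(u(t-\eps),y)^2}{2\eps}.
\end{equation}
This proves the measurability, and by \eqref{eq:evi} it shows that $w_t$ is a subgradient. From \eqref{eq:evi} and lower semicontinuity we also get
\begin{equation}\label{eq:right}
\limsup_{\eps\to+0}\frac{d(u(t),z(t+\eps))^2-d(u(t),z(t))^2}{2\eps}\le F^{\nu'}(u(t))-F^{\nu'}(z(t)).
\end{equation}
For a locally Lipschitz function of two variables, the derivative along the diagonal is almost everywhere at most the upper left derivative in the first variable plus the upper right derivative in the second \cite[Lemma~4.3.4]{AGS}. So \eqref{eq:left} and \eqref{eq:right} give the differential inequality. By \eqref{eq:crude}, the function $\rho(t)=d(u(t),z(t))$ satisfies $\rho\rho'\le\ell\rho$ almost everywhere. Since $\rho'=0$ almost everywhere on $\{\rho=0\}$, we obtain \eqref{eq:onesided}.
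\end{proof}

\section{Error Estimates by Moreau Envelopes}\label{sec:error}

Fix finite measurable partitions $\cA_0=\{\Omega\},\cA_1,\cA_2,\dots$ of $\Omega$, each refining the previous one, which together generate the $\sigma$-algebra. Their elements are called \emph{cells}. Cells of measure zero for the measure under consideration are always discarded.

Let $\nu\in\PP$ and $n\in\mN$. Choose a list $A_1,\dots,A_N\in\cA_k$ in which each cell $A$ occurs at most $n\nu(A)$ times. Let $\zeta_i$ be independent with laws $\nu_i:=\nu(\cdot\,|A_i)$. We call the random probability measure
\[
\tilde\nu:=\nu+\frac1n\sum_{i=1}^N(\delta_{\zeta_i}-\nu_i)
\]
a \emph{stratified sample} of $\nu$ of level $k$ and size $n$. Note that $\sum_i\nu_i\le n\nu$, and that $\tilde\nu$ and $\nu$ agree on $\cA_k$. The empirical measure $\mu_n$ is a stratified sample of $\mu$ of level $0$.

A Borel function $Z=Z(\zeta_1,\dots,\zeta_N)$ with values in a separable metric space is \emph{$c$-stable} if replacing any one argument $\zeta_i$ by $\zeta_i'$ moves $Z$ by at most $\frac cn(L(\zeta_i)+L(\zeta_i'))$. Such a $Z$ has a finite second moment. By Lemma~\ref{lem:compare}, $J_\lambda^{\tilde\nu}x$ is $\lambda$-stable and $S_t^{\tilde\nu}x$ is $t$-stable. The next lemma adapts the second moment bound for stable algorithms \cite{FV,BKZ}.

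\begin{lemma}\label{lem:stable}
Let $\tilde\nu$ be a stratified sample of $\nu$ of size $n$. Let $Z$ be $c$-stable with values in $(X,d)$, and let $o\in X$. Suppose that $r^\omega\colon X\to\mR$ is measurable in $\omega$ and $K(\omega)$-Lipschitz, with $K\in L^2(\nu)$ and $r^\omega(o)=0$. Then
\[
n\,\mE\Bigl|\int r^\omega(Z)\dd(\tilde\nu-\nu)(\omega)\Bigr|\le\|K\|_\nu\Bigl(8c\|L\|_\nu+\bigl(n\,\mE\, d(o,Z)^2\bigr)^{1/2}\Bigr).
\]
\end{lemma}

\begin{proof}
We have to bound $\mE|\sum_i\rho_i(Z)|$, where $\rho_i:=r^{\zeta_i}-\int r^\omega\dd\nu_i$. The function $\rho_i$ has Lipschitz constant $K_i:=K(\zeta_i)+\int K\dd\nu_i$. Let $(\zeta_i')$ be an independent copy of $(\zeta_i)$ and put $L_i:=L(\zeta_i)+L(\zeta_i')$. Then
\[
\sum_i\mE K_i^2\le4n\|K\|_\nu^2,\qquad\sum_i\mE L_i^2\le4n\|L\|_\nu^2 .
\]
Let $Z^i$ and $Z^{ij}$ arise from $Z$ by replacing the arguments with the indicated indices by their copies. Put $Y_i:=\rho_i(Z^i)$, and $Y_{ij}:=\rho_i(Z^{ij})$ for $i\ne j$. By the Cauchy--Schwarz inequality,
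\[
\sum_i\mE|\rho_i(Z)-Y_i|\le\frac cn\sum_i\mE K_iL_i\le4c\|K\|_\nu\|L\|_\nu .
\]
Both $Y_i$ and $Y_{ij}$ integrate to zero in the variable $\zeta_i$, and $Y_{ij}$ does not depend on $\zeta_j$. Therefore
\[
\mE Y_iY_j=\mE(Y_i-Y_{ij})(Y_j-Y_{ji}),\qquad i\ne j.
\]
Here $|Y_i-Y_{ij}|\le\frac cnK_iL_j$, and $K_i$ and $L_j$ are independent. Also $\mE Y_i^2\le\mE K(\zeta_i)^2\,\mE\, d(o,Z)^2$, since $Z^i$ has the law of $Z$ and is independent of $\zeta_i$. Altogether,
\[
\mE\Bigl(\sum_iY_i\Bigr)^2\le n\|K\|_\nu^2\,\mE\, d(o,Z)^2+16c^2\|K\|_\nu^2\|L\|_\nu^2 ,
\]
and the claim follows.
\end{proof}

For a sample of high level we would like to use Lemma~\ref{lem:stable} with a small $K$. We cannot do so directly, because the functions $f^\omega$ in one cell need not be close in the Lipschitz seminorm. For example, $|\cdot-\omega|-|\cdot-\omega'|$ has Lipschitz constant $2$ for all distinct $\omega,\omega'\in\mR$. The following lemma is the main tool of the paper. It replaces the functions by minorants which are close within each cell, at almost no cost to the infimum of the integral. The bound $\eps_k$ in it does not depend on the cost $\eta$.

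\begin{lemma}\label{lem:minorant}
Let $X$ be a separable Hadamard space, $o\in X$ and $\nu\in\PP$. Let $h^\omega\colon X\to\mR$ be convex, $L(\omega)$-Lipschitz and measurable in $\omega$, with $h^\omega(o)=0$. Let $\varphi\colon X\to\mR$ be convex and continuous, and assume that $\varphi+\int h^\omega\dd\nu\ge0$.

Then there are numbers $\eps_k\to0$ with the following property. For each $k\ge1$ and $\eta>0$, there are $L(\omega)$-Lipschitz functions $m^\omega$, which are $\nu$-integrable in $\omega$ at every point, and continuous functions $b^A$, $A\in\cA_k$, such that
\begin{itemize}
\item[\rm i)] $m^\omega\le h^\omega$;
\item[\rm ii)] $\varphi+\int m^\omega\dd\nu\ge-\eta\,(1+d(o,\cdot)^2)$;
\item[\rm iii)] $m^\omega-b^A$ is $K(\omega)$-Lipschitz for $\omega\in A$, where $\|K\|_\nu\le\eps_k$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $h^A$ be the $\nu$-average of $h^\omega$ over $A$, and let $A(\omega)$ be the cell of $\cA_k$ containing $\omega$. Define the convex continuous functions
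\[
Q:=\varphi+\int h^\omega\dd\nu,\qquad Q_\lambda:=\varphi+\int h^\omega_\lambda\dd\nu,\qquad Q^k_\lambda:=\varphi+\int h^{A(\omega)}_\lambda\dd\nu ,
\]
and let $V$, $V_\lambda$ and $V_\lambda^k$ be their infima. In $Q_\lambda$ and $Q^k_\lambda$ the envelopes are taken under the integral. The average of infima is at most the infimum of the average, so \eqref{eq:lipenv} gives
\begin{equation}\label{eq:order}
Q-\tfrac12\lambda\|L\|_\nu^2\le Q_\lambda\le Q^k_\lambda\le Q .
\end{equation}

\textit{Step 1 (Comparison of the infima).} By the joint convexity of envelopes, $V_\lambda$ and $V^k_\lambda$ are convex in $\lambda$. By \eqref{eq:order}, both tend to $V\ge0$ as $\lambda\to+0$. Hence the limits
\[
s:=\lim_{\lambda\to+0}\frac{V-V_\lambda}\lambda,\qquad s_k:=\lim_{\lambda\to+0}\frac{V-V^k_\lambda}\lambda
\]
exist and equal the corresponding suprema over $\lambda>0$. They satisfy $s_k\le s\le\frac12\|L\|_\nu^2$. We claim that $s_k\to s$.

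Fix $\lambda>0$ and $y\in X$. By martingale convergence, for almost every $\omega$ we have $h^{A(\omega)}\to h^\omega$ as $k\to\infty$ on a countable dense set containing $y$. For such $\omega$ it follows that $\limsup_kh_\lambda^{A(\omega)}(y)\le h^\omega_\lambda(y)$. Fatou's lemma for the nonnegative functions $h^{A(\omega)}(y)-h_\lambda^{A(\omega)}(y)$ now gives $\limsup_kQ^k_\lambda(y)\le Q_\lambda(y)$. As $y$ was arbitrary, $V^k_\lambda\to V_\lambda$. Thus $\liminf_ks_k\ge(V-V_\lambda)/\lambda$ for every $\lambda$, which proves the claim.

\textit{Step 2 (Choice of a base point).} Put $\delta_k:=s-s_k+\frac1k$ and $\theta=\theta_k:=\min\{1,\sqrt{\delta_k}\}$. Given $k$ and $\eta$, choose $\lambda>0$ so small that
\[
V^k_\lambda<V_\lambda+\lambda\delta_k\qquad\text{and}\qquad\lambda\|L\|_\nu^2\le\eta .
\]
The function $\Psi:=(1-\theta)Q_\lambda+\theta Q^k_\lambda$ satisfies $-\eta\le V_\lambda\le\inf\Psi\le V_\lambda^k$. For a sufficiently small $\alpha\in(0,\eta]$, the minimizer $y$ of $\Psi+\alpha\,d(o,\cdot)^2$ therefore satisfies $\Psi(y)<V_\lambda+\lambda\delta_k$. Consequently,
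\[
\theta\bigl(Q^k_\lambda(y)-Q_\lambda(y)\bigr)=\Psi(y)-Q_\lambda(y)\le\lambda\delta_k .
\]
Let $y_\omega$ and $y_A$ be the proximal points of $y$, with parameter $\lambda$, for $h^\omega$ and $h^A$. Apply \eqref{eq:prox} to $h^\omega$ with $z=y_A$ and integrate over $\omega\in A$. The right-hand side integrates to $\nu(A)h^A_\lambda(y)$. Summing over $A$, we obtain
\begin{equation}\label{eq:close}
\int\frac{d(y_\omega,y_{A(\omega)})^2}{\lambda^2}\dd\nu\le\frac2\lambda\bigl(Q^k_\lambda(y)-Q_\lambda(y)\bigr)\le\frac{2\delta_k}{\theta}.
\end{equation}

\textit{Step 3 (The minorants).} Put
\[
a^\omega(z):=h^\omega(y_\omega)+\tfrac1{2\lambda}\bigl(d(y_\omega,z)^2-d(y,z)^2\bigr),
\]
and define $a^A$ in the same way from $h^A$ and $y_A$. By \eqref{eq:prox}, we have $a^\omega\le h^\omega$ and $a^A\le h^A$. By \eqref{eq:resh} and \eqref{eq:lipenv}, $a^\omega$ is $L(\omega)$-Lipschitz and integrable in $\omega$. We set
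\[
m^\omega:=(1-\theta)a^\omega+\theta h^\omega,\qquad b^A:=(1-\theta)a^A .
\]
Then i) is clear. By \eqref{eq:resh} and \eqref{eq:close}, property iii) holds with
\[
K(\omega):=\tfrac1\lambda d(y_\omega,y_{A(\omega)})+\theta L(\omega),\qquad\eps_k:=(2\delta_k/\theta_k)^{1/2}+\theta_k\|L\|_\nu\to0 .
\]
To prove ii), consider
\[
\Xi:=\varphi+\alpha\,d(o,\cdot)^2+(1-\theta)\int a^\omega\dd\nu+\theta\int a^{A(\omega)}\dd\nu+\tfrac1{2\lambda}d(y,\cdot)^2 .
\]
The function $a^\omega+\frac1{2\lambda}d(y,\cdot)^2=h^\omega(y_\omega)+\frac1{2\lambda}d(y_\omega,\cdot)^2$ majorizes $h^\omega_\lambda$ and agrees with it at $y$. The same holds with $A$ in place of $\omega$. Hence $\Xi\ge\Psi+\alpha\,d(o,\cdot)^2$, with equality at $y$, and so $y$ minimizes $\Xi$. Moreover, $\Xi$ is a convex function plus an average of functions of the form $\frac1{2\lambda}d(y',\cdot)^2$. Thus \eqref{eq:cn} yields
\[
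\Xi(z)-\tfrac1{2\lambda}d(y,z)^2\ge\Xi(y)\ge\Psi(y)\ge-\eta .
\]
Since $\int a^{A(\omega)}\dd\nu\le\int h^\omega\dd\nu$ and $\alpha\le\eta$, this gives ii).
\end{proof}

We apply Lemma~\ref{lem:minorant} in a tangent cone, where the term contributed by a subgradient is convex.

\begin{lemma}\label{lem:defect}
Let $\nu\in\PP$ and let $w$ be a subgradient of $F^\nu$ at $p$. There are numbers $\eps_k\le\|L\|_\nu$, $k\ge0$, with $\eps_k\to0$, such that
\[
n\,\mE\,R(p,w;\tilde\nu,Z)_+\le\eps_k\Bigl(8c\|L\|_\nu+\bigl(n\,\mE\, d(p,Z)^2\bigr)^{1/2}\Bigr)
\]
for every stratified sample $\tilde\nu$ of $\nu$ of level $k$ and size $n$, and every $c$-stable $Z$ with values in $\dom g$.
\end{lemma}

\begin{proof}
The inequality with $\|L\|_\nu$ in place of $\eps_k$ follows from \eqref{eq:crude} and Lemma~\ref{lem:stable}. It remains to prove it for $k\ge1$ with some null sequence.

The function $\chi:=F^\nu(p)+\langle w,\log_p(\cdot)\rangle-\int f^\omega\dd\nu$ has Lipschitz constant $\Lambda:=|w|+\int L\dd\nu$. It satisfies $\chi\le g$ and $\chi(p)=g(p)$. Therefore
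\[
\hat g(z):=\inf_y\bigl\{g(y)+\Lambda\,d(y,z)\bigr\}
\]
is a convex Lipschitz function with $\chi\le\hat g\le g$. On $X:=T_p\HH$ put
\[
\varphi:=\hat g'_p-\langle w,\cdot\rangle,\qquad h^\omega:=(f^\omega)'_p .
\]
The function $\hat g-\chi$ is nonnegative and vanishes at $p$. Differentiating it along geodesics from $p$ gives $\varphi+\int h^\omega\dd\nu\ge0$ on the range of $\log_p$. By homogeneity and continuity this holds on all of $X$. So Lemma~\ref{lem:minorant} applies with $o=0$.

Fix $\eta>0$ and put $v:=\log_pZ$, which is $c$-stable. Convex functions lie above their differentials, so properties i) and ii) give
\[
R(p,w;\tilde\nu,Z)\le-\varphi(v)-\int h^\omega(v)\dd\tilde\nu\le\eta(1+|v|^2)+\int m^\omega(v)\dd(\nu-\tilde\nu).
\]
For $\omega\in A$ write $m^\omega=m^\omega(0)+\bigl(b^A-b^A(0)\bigr)+r^\omega$. We consider the three terms in turn.

By i) and ii), $m^\omega(0)\le0$ and $\int|m^\omega(0)|\dd\nu\le\eta$. Hence the first term contributes at most $\int|m^\omega(0)|\dd\tilde\nu$, which has expectation at most $\eta$. The second term contributes nothing, because $\tilde\nu$ and $\nu$ agree on $\cA_k$. By iii), Lemma~\ref{lem:stable} applies to the third term with $\|K\|_\nu\le\eps_k$. We obtain the claim up to the error $n\eta(2+\mE|v|^2)$, and we let $\eta\to0$.
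\end{proof}

To treat flows and proximal mappings together, let $\Phi$ and $c$ stand for either of the following:
\begin{equation}\label{eq:Phi}
\begin{aligned}
\Phi(\nu)&:=(S^\nu_tx)_{t\in[0,T]},&c&:=T,&&\text{where }x\in\overline{\dom g},\\
\Phi(\nu)&:=J_\lambda^\nu x,&c&:=\lambda,&&\text{where }x\in\HH .
\end{aligned}
\end{equation}
Curves are compared in the maximum metric, again denoted by $d$. By Lemma~\ref{lem:compare},
\begin{equation}\label{eq:lip}
d(\Phi(\nu),\Phi(\nu'))\le c\int L\dd|\nu-\nu'| .
\end{equation}
Define
\[
\sigma_k(\nu):=\sup\,n\,\mE\,d(\Phi(\tilde\nu),\Phi(\nu))^2,
\]
where the supremum runs over all $n$ and all stratified samples of $\nu$ of level $k$ and size $n$. There are only countably many sizes and lists of cells, so $\sigma_k$ is a Borel function on $\PP$.

\begin{theorem}\label{thm:strat}
Assume {\rm(A)} and let $\Phi$ be as in \eqref{eq:Phi}. Then, for every $\nu\in\PP$,
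\[
\sigma_k(\nu)\le16c^2\|L\|_\nu^2\quad\text{for all }k\ge0,\qquad\text{and}\qquad\lim_{k\to\infty}\sigma_k(\nu)=0 .
\]
In particular, \eqref{eq:rate} holds.
\end{theorem}

\begin{proof}
Put $\beta:=c\|L\|_\nu$. For a given stratified sample put $M^2:=n\,\mE\,d(\Phi(\tilde\nu),\Phi(\nu))^2$, which is finite by \eqref{eq:lip}.

For the proximal mapping, Lemmas~\ref{lem:compare} and~\ref{lem:defect} give $M^2\le\lambda\eps_k(8\beta+M)\le\beta(8\beta+M)$. Hence $M\le4\beta$, and then $\sigma_k(\nu)\le12\lambda\beta\eps_k\to0$.

For the flow, write $R_t:=R(S_t^\nu x,w_t;\tilde\nu,S_t^{\tilde\nu}x)$. By the same lemmas,
\[
\tfrac12M^2\le\int_0^Tn\,\mE(R_t)_+\dd t\le\int_0^T\|L\|_\nu\bigl(8t\|L\|_\nu+M\bigr)\dd t=4\beta^2+\beta M,
\]
and again $M\le4\beta$. Let $e_k(t)$ be the supremum of $n\,\mE(R_t)_+$ over the countably many stratified samples of level $k$. This function is measurable and bounded by $12\beta\|L\|_\nu$. At each good time $t$, Lemma~\ref{lem:defect} with $p=S^\nu_tx$ and $w=w_t$ shows that $e_k(t)\to0$. By dominated convergence, $\sigma_k(\nu)\le2\int_0^Te_k(t)\dd t\to0$.
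\end{proof}

Take $\HH=\Omega=\mR$, $g=0$, $f^\omega(y)=\omega y$ and $L(\omega)=|\omega|$. If $\mu$ is centered, the left-hand side of \eqref{eq:rate} equals $T^2\|L\|_\mu^2/n$. So only the factor $16$ can be improved.

For the Moreau envelopes themselves no distribution needs to be excluded.

\begin{corollary}[Moreau envelopes and Mosco convergence]\label{cor:mosco}
Assume {\rm(A)} and let $\mu\in\PP$. For $x\in\HH$, $\lambda>0$ and $p=J^\mu_\lambda x$,
\[
\mE\Bigl|F^{\mu_n}_\lambda(x)-F_\lambda^\mu(x)-\int f^\omega(p)\dd(\mu_n-\mu)\Bigr|\le\frac{12\lambda\|L\|_\mu^2}n .
\]
Hence $\sqrt n\,(F_\lambda^{\mu_n}(x)-F^\mu_\lambda(x))$ is asymptotically normal, with the variance of $f^{\xi_1}(p)$. Moreover, $F^{\mu_n}$ converges to $F^\mu$ in the sense of Mosco almost surely.
\end{corollary}

\begin{proof}
Let $p_n:=J_\lambda^{\mu_n}x$. Testing each minimization problem with the minimizer of the other gives
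\begin{equation}\label{eq:sandwich}
\int f^\omega(p_n)\dd(\mu_n-\mu)\le F^{\mu_n}_\lambda(x)-F^\mu_\lambda(x)\le\int f^\omega(p)\dd(\mu_n-\mu).
\end{equation}
The estimate follows from Theorem~\ref{thm:strat} and Lemma~\ref{lem:stable} with $r^\omega=f^\omega-f^\omega(p)$.

By Theorem~\ref{thm:strat}, $\sum_j\mE\, d(p_{j^2},p)^2<\infty$, so $p_{j^2}\to p$ almost surely. For $j^2\le n<(j+1)^2$, the strong law for $L(\xi_i)$ gives $\int L\dd|\mu_n-\mu_{j^2}|\to0$. Thus $p_n\to p$ almost surely by \eqref{eq:lip}. By separability and nonexpansiveness, this holds simultaneously for all $x$ and all rational $\lambda$. Likewise, almost surely $\int f^\omega\dd(\mu_n-\mu)$ is an equi-Lipschitz sequence which tends to $0$ pointwise. Now \eqref{eq:sandwich} shows that the envelopes converge pointwise for rational $\lambda$. Mosco convergence follows from \cite[Theorem~3.2 and Remark~3.3]{BMS}.
\end{proof}

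\section{The Central Limit Theorem}\label{sec:clt}

We first say what is meant by almost every distribution. For $\nu\in\PP$, let
\[
\Delta_k(\nu):=\Bigl\{\sum_Aa_A\,\nu(\cdot\,|A)\colon a_A>0,\ \sum_Aa_A=1\Bigr\},
\]
where $A$ runs over the cells of $\cA_k$ with $\nu(A)>0$. These open simplices \emph{of level $k$} partition $\PP$. Each carries its normalized Lebesgue measure, which is a Dirac mass if the simplex is a point.

A subset of $\PP$ is \emph{negligible} if it is contained in a union $\bigcup_{k\ge1}\mathcal N_k$ of Borel sets, where $\mathcal N_k$ meets every simplex of level $k$ in a null set. A property holds for \emph{almost every} $\mu\in\PP$ if it holds outside a negligible set. Countable unions of negligible sets are negligible. The results below hold for every choice of the partitions.

\begin{remark}\label{rem:negligible}
Let $\mathcal N$ be negligible, $\mu_0\in\PP$ and $\eta>0$. Let $\tau_{k,A}$, for $k\ge1$ and $A\in\cA_k$, be independent and uniform on $[-2^{-k}\eta,2^{-k}\eta]$. Let $\mu$ be the probability measure proportional to $\exp(\sum_{k,A}\tau_{k,A}1_A)\,\mu_0$. Then $e^{-2\eta}\mu_0\le\mu\le e^{2\eta}\mu_0$, and $\mu\notin\mathcal N$ almost surely. Indeed, once the variables of all levels other than $k$ are fixed, $\mu$ has an absolutely continuous law on a single simplex of level $k$.

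A Dirichlet process with base measure $\mu_0$ also avoids $\mathcal N$ almost surely. Its vector of cell masses has a Dirichlet law and is independent of the conditional measures on the cells \cite[Chapter~4]{GvdV}. In particular, negligible sets are Lebesgue null if $\Omega$ is finite.
\end{remark}

Let $\mu_n^k:=\sum_{A\in\cA_k}\mu_n(A)\,\mu(\cdot\,|A)$. This measure retains only the sampling error in the masses of the cells. Given the cells in which the $\xi_i$ fall, $\mu_n$ is a stratified sample of $\mu_n^k$. However, $\mu_n^k$ is random, and Theorem~\ref{thm:strat} gives no uniformity in $\nu$ for the convergence of $\sigma_k(\nu)$. The next lemma deals with this. Note that $\sigma_k$ is bounded on each simplex of level $k$.

\begin{lemma}\label{lem:transfer}
Let $\Phi$ be as in \eqref{eq:Phi}. If $\mu$ is a Lebesgue point of the restriction of $\sigma_k$ to $\Delta_k(\mu)$, then
\[
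\limsup_{n\to\infty}\,n\,\mE\,d\bigl(\Phi(\mu_n),\Phi(\mu_n^k)\bigr)^2\le\sigma_k(\mu).
\]
\end{lemma}

\begin{proof}
Let $\pi$ be uniformly distributed on $\Delta_k(\mu)$ and independent of the sample. Put
\[
\kappa_n:=\frac{n\mu_n^k+\pi}{n+1}\in\Delta_k(\mu),\qquad\tilde\kappa_n:=\frac{n\mu_n+\pi}{n+1}.
\]
Conditionally on $\pi$ and on the cells containing $\xi_1,\dots,\xi_n$, the measure $\tilde\kappa_n$ is a stratified sample of $\kappa_n$ of level $k$ and size $n+1$. Thus
\[
(n+1)\,\mE\,d(\Phi(\tilde\kappa_n),\Phi(\kappa_n))^2\le\mE\,\sigma_k(\kappa_n).
\]
By \eqref{eq:lip}, the distances $d(\Phi(\tilde\kappa_n),\Phi(\mu_n))$ and $d(\Phi(\kappa_n),\Phi(\mu_n^k))$ are $O(1/n)$ in $L^2$. It remains to show that $\mE\,\sigma_k(\kappa_n)\to\sigma_k(\mu)$.

Let $m$ be the dimension of $\Delta_k(\mu)$. The case $m=0$ is trivial, so let $m\ge1$, and identify each point of the simplex with its vector of cell masses. Below, $C$ depends on neither $n$ nor $r$. By Stirling's formula, the multinomial vector $n\mu^k_n$ takes each value with probability at most $Cn^{-m/2}$. The translates of the open simplex by distinct integer vectors are disjoint. Hence $\kappa_n$ has a density bounded by $Cn^{m/2}$. Since also $\mE|\kappa_n-\mu|^2\le C/n$, we obtain for every $r>0$
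\[
\mE|\sigma_k(\kappa_n)-\sigma_k(\mu)|\le\frac C{r^2}+Cn^{m/2}\int_{|\kappa-\mu|\le r/\sqrt n}|\sigma_k(\kappa)-\sigma_k(\mu)|\dd\kappa .
\]
At a Lebesgue point the last term tends to $0$ as $n\to\infty$. Finally we let $r\to\infty$.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:clt}
Assume {\rm(A)}. Fix $x\in\overline{\dom g}$ and a countable dense set $\Theta\subset(0,\infty)$. For almost every $\mu\in\PP$ there is a set $I\subset(0,\infty)$ of full Lebesgue measure, containing $\Theta$, such that the curves $u(t)=S^\mu_tx$ and $u_n(t)=S_t^{\mu_n}x$ have the following properties.
\begin{itemize}
\item[\rm i)] For each $t\in I$ there are a Hilbert subspace $\cE_t\subset T_{u(t)}\HH$ and a function $\psi_t\in L^2(\mu;\cE_t)$ with mean zero such that
\begin{equation}\label{eq:linear}
\lim_{n\to\infty}\mE\,d_{u(t)}\Bigl(\sqrt n\,\log_{u(t)}u_n(t),\ \frac1{\sqrt n}\sum_{i=1}^n\psi_t(\xi_i)\Bigr)^2=0 .
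\end{equation}
\item[\rm ii)] The finite-dimensional distributions of $(\sqrt n\log_{u(t)}u_n(t))_{t\in I}$ converge to those of the centered Gaussian process $(G_t)_{t\in I}$, $G_t\in\cE_t$, which has the covariances of $(\psi_t(\xi_1))_{t\in I}$.
\item[\rm iii)] For every $T>0$,
\[
\sqrt n\,\max_{0\le t\le T}d(u_n(t),u(t))\longrightarrow\sup_{t\in\Theta,\ t\le T}|G_t|\qquad\text{in distribution,}
\]
and the limit is square integrable.
\end{itemize}
\end{theorem}

\begin{proof}
\textit{Step 1 (The exceptional set).} For $T\in\mN$, let $\sigma_k^T$ be the function $\sigma_k$ for the flow on $[0,T]$. Call $t$ \emph{admissible} for $\mu$ at level $k$ if $\mu$ is a good point of the mapping $\nu\mapsto S_t^\nu x$ on $\Delta_k(\mu)$. This mapping is Lipschitz by \eqref{eq:lip}. Let $\mathcal N_k$ be the set of $\mu\in\PP$ which violate one of the following conditions:
\begin{itemize}
\item[a)] for each $T\in\mN$, $\mu$ is a Lebesgue point of $\sigma_k^T$ on $\Delta_k(\mu)$;
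\item[b)] every $t\in\Theta$, and almost every $t>0$, is admissible for $\mu$ at level $k$.
\end{itemize}
Changing the cell masses of a measure is a Borel operation. Condition a) and admissibility are both expressed through countably many limits of Borel functions. Hence they define Borel sets of measures $\mu$ and of pairs $(\mu,t)$, respectively, and $\mathcal N_k$ is Borel. By Lebesgue's differentiation theorem, Lemma~\ref{lem:rademacher} and Fubini's theorem, $\mathcal N_k$ meets each simplex of level $k$ in a null set.

From now on fix $\mu\notin\bigcup_k\mathcal N_k$, and let $I$ be the set of times which are admissible at all levels. Put $u_n^k(t):=S_t^{\mu_n^k}x$. By Lemma~\ref{lem:transfer} and Theorem~\ref{thm:strat}, for every $T>0$,
\begin{equation}\label{eq:inside}
\lim_{k\to\infty}\limsup_{n\to\infty}\,n\,\mE\max_{t\le T}d\bigl(u_n(t),u_n^k(t)\bigr)^2=0 .
\end{equation}

\textit{Step 2 (Construction of $\cE_t$ and $\psi_t$).} Fix $t\in I$ and put $p=u(t)$. Let $\cS_k\subset L^2(\mu)$ be the space of functions with mean zero which are constant on the cells of $\cA_k$. The mapping $h\mapsto(1+h)\mu$, for $h\in\cS_k$ with $h>-1$, is an affine parametrization of $\Delta_k(\mu)$. By Lemma~\ref{lem:rademacher}, the limit
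\[
D_th:=\lim_{\eps\to+0}\tfrac1\eps\log_pS_t^{(1+\eps h)\mu}x
\]
exists for all $h\in\cS:=\bigcup_k\cS_k$. The mapping $D_t$ is positively homogeneous, and it is isometric for a seminorm on $\cS$ which satisfies the parallelogram law. Therefore the closure $\cE_t$ of $D_t(\cS)$ is a Hilbert subspace of $T_p\HH$, and $D_t\colon\cS\to\cE_t$ is linear. By \eqref{eq:lip}, $|D_th|\le t\int L|h|\dd\mu$. Define
\[
\psi_t^k:=\sum_{A\in\cA_k}1_A\,D_t\Bigl(\frac{1_A}{\mu(A)}-1\Bigr).
\]
By linearity, $\{\psi_t^k\}_k$ is an $\cE_t$-valued martingale on $(\Omega,\mu)$ with mean zero, and $D_th=\int h\,\psi^k_t\dd\mu$ for $h\in\cS_k$. On a cell $A$ we have
\[
|\psi_t^k|\le t\int L\dd\mu(\cdot\,|A)+t\int L\dd\mu .
\]
So the martingale is bounded in $L^2(\mu;\cE_t)$, and it converges there to a function $\psi_t$.

\textit{Step 3 (Proof of {\rm i)} and {\rm ii)}).} For fixed $k$, write $\mu_n^k=(1+h_n)\mu$ with $h_n\in\cS_k$. Then $D_th_n=\int\psi_t^k\dd\mu_n$, and hence
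\[
d_p\Bigl(\log_pu_n(t),\int\psi_t\dd\mu_n\Bigr)\le d\bigl(u_n(t),u_n^k(t)\bigr)+d_p\bigl(\log_pu_n^k(t),D_th_n\bigr)+\Bigl|\int(\psi_t-\psi_t^k)\dd\mu_n\Bigr| .
\]
The middle term is at most $C\|h_n\|_\mu$ by \eqref{eq:lip}, and it is $o(\|h_n\|_\mu)$ as $h_n\to0$ by Lemma~\ref{lem:rademacher}. Since $\mE\|h_n\|_\mu^4=O(n^{-2})$, its mean square is $o(1/n)$. The mean square of the last term equals $\frac1n\|\psi_t-\psi_t^k\|_\mu^2$. Multiply by $\sqrt n$, take $L^2$ norms, and let first $n$ and then $k$ tend to infinity. In view of \eqref{eq:inside}, this gives \eqref{eq:linear}. Statement ii) now follows from the central limit theorem in the separable Hilbert spaces $\cE_{t_1}\oplus\dots\oplus\cE_{t_j}$.

\textit{Step 4 (Proof of {\rm iii)}).} Fix $T$ and $k$. For $h\in\cS_k$ and small $\eps>0$, put $\rho_\eps(t):=\frac1\eps d(S_t^{(1+\eps h)\mu}x,u(t))$. Then $\rho_\eps(0)=0$, and $\rho_\eps(t)\to|D_th|$ for $t\in\Theta$. By \eqref{eq:onesided},
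\[
\rho_\eps(t)\le\rho_\eps(s)+(t-s)\int L|h|\dd\mu,\qquad s\le t.
\]
Comparing each $t\le T$ with the preceding point of a fine finite grid in $\Theta\cup\{0\}$, we find that
\begin{equation}\label{eq:max}
\lim_{\eps\to+0}\max_{t\le T}\rho_\eps(t)=\sup_{t\in\Theta,\ t\le T}|D_th| .
\end{equation}
By \eqref{eq:lip}, the convergence is uniform for bounded $h\in\cS_k$.

Let $W$ be a Gaussian white noise on $\Omega$ with intensity $\mu$, and realize the limit process as $G_t=\int\psi_t\dd W$. Let $\mathcal F_k$ be generated by $W(A)$, $A\in\cA_k$, and put
\[
G_t^k:=\int\psi^k_t\dd W=\mE[G_t\,|\,\mathcal F_k].
\]
Denote by $M$ and $M_k$ the suprema of $|G_t|$ and $|G^k_t|$ over $t\in\Theta\cap[0,T]$. The vectors $\sqrt n\,h_n$ converge in distribution to $\sum_A(W(A)/\mu(A)-W(\Omega))1_A$, whose image under $D_t$ is $G_t^k$. So \eqref{eq:max} yields
\begin{equation}\label{eq:levelk}
\sqrt n\,\max_{t\le T}d(u_n^k(t),u(t))\longrightarrow M_k\qquad\text{in distribution.}
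\end{equation}
By \eqref{eq:rate}, Lemma~\ref{lem:transfer} and Theorem~\ref{thm:strat}, it follows that $\sup_k\mE M_k^2<\infty$. Martingale convergence gives $G_t^k\to G_t$ almost surely. Hence $M\le\liminf_kM_k$, and $M$ is square integrable. On the other hand, $M_k\le\mE[M\,|\,\mathcal F_k]$, and the right-hand side tends to $M$. Thus $M_k\to M$ almost surely. Together with \eqref{eq:inside} and \eqref{eq:levelk}, this proves iii) by the usual approximation argument \cite[Theorem~3.2]{Billingsley}.
\end{proof}

\begin{remark}
Steps 1--3 use only Lemmas~\ref{lem:rademacher} and~\ref{lem:transfer}, Theorem~\ref{thm:strat} and \eqref{eq:lip}, all of which apply to proximal mappings. Hence, under (A), for fixed $x\in\HH$ and $\lambda>0$ and for almost every $\mu\in\PP$, the expansion \eqref{eq:linear} also holds with $J_\lambda^{\mu_n}x$ and $J_\lambda^\mu x$ in place of $u_n(t)$ and $u(t)$.
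\end{remark}

\begin{remark}\label{rem:examples}
The following examples show that Theorem~\ref{thm:clt} needs its exceptional times, its exceptional distributions and the separability of $\HH$.

\textit{Exceptional times.} Let $\HH=\mR$, $\Omega=[1,2]$, $f^\omega(y)=\omega y$ and $x=1$, and let $g$ be the indicator function of $[0,\infty)$. Then $S^\nu_tx=(1-t\bar\nu)_+$, where $\bar\nu$ is the mean of $\nu$. If $\mu$ is not a Dirac mass, the limit at time $1/\bar\mu$ is the positive part of a nondegenerate Gaussian variable. The process $G$ jumps at this time. So the convergence in ii) cannot be made uniform in time, even though iii) holds.

\textit{Exceptional distributions.} Let $\HH=\mR$, $\Omega=\{-1,1\}$, $f^\omega(y)=-\omega y$ and $x=0$, and let $\mu$ be uniform. Put
\[
g(y):=\int_0^{|y|}s\bigl(2+\sin\log\log\tfrac1s\bigr)\dd s\quad\text{for }|y|\le e^{-1},
\]
and $g(y):=+\infty$ otherwise. This function is convex, and $u=0$. With probability tending to one, $y_n:=\sqrt n\,u_n$ solves
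\[
y_n'=\sqrt n\,\bar\mu_n-\sqrt n\,g'(y_n/\sqrt n)\quad\text{on }[0,t].
\]
For each $a\in[1,3]$ there is a subsequence along which $2+\sin\log\log\sqrt n\to a$. Along it, $\sqrt n\,g'(y/\sqrt n)\to ay$ locally uniformly. Hence $y_n(t)$ converges along this subsequence to a centered Gaussian variable with standard deviation $(1-e^{-at})/a$. Therefore no limit law exists at any $t>0$.

\textit{Separability.} Let $\Omega=[0,1]$, $\HH=\ell^2(\Omega)$, $f^\omega(y)=y(\omega)$, $g=0$ and $x=0$. For every nonatomic $\mu$ we have $F^\mu=0$, so the flow is unaffected by reweighting $\mu$. Nevertheless $\sqrt n\,d(u_n(t),u(t))=t$ almost surely, and a positive constant is not the norm of a centered Gaussian vector. The nonatomic measures are not negligible, by Remark~\ref{rem:negligible}. This example also shows that differentiability under reweighting and the rate \eqref{eq:rate} do not by themselves imply a central limit theorem. What fails here is Lemma~\ref{lem:minorant}.
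\end{remark}

\end{document}
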